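# The Price of Model Bias in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning relies on models that cannot represent the environment exactly, and the resulting bias does not vanish with more data. On-policy corrections counter this bias by replaying observed model errors in simulation, but it has been unclear how close to optimal the resulting policies can be. In this paper, we answer this question exactly for quadratic costs and for dynamics that consist of a linear part and an unknown $\delta$-Lipschitz remainder, with arbitrary disturbances. We compete with any finite class $\Pi$ of nonlinear feedback policies. Let $\gamma$ be the closed-loop gain of the policy that we compare against, and let $\rho=\gamma\delta$. The best achievable approximation factor is $1/(1-\rho^2)$ if the linear part is known and $1/(1-2\rho^2)^2$ if it must be learned. No finite factor is achievable from $\rho=1$ and $\rho=1/\sqrt2$ on, respectively. On-policy corrections attain both factors with a number of episodes that is logarithmic in $|\Pi|$. With a known linear part, this number depends on neither the horizon nor the dimension. Any algorithm with a better factor needs $\Omega(|\Pi|)$ episodes, which can be exponential in the dimension.

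## 1 Introduction

Model-based reinforcement learning (RL) saves data by evaluating many policies in simulation. However, a policy that is optimal for a misspecified model can be poor on the environment, and standard guarantees degrade with the size of the prediction error (Ross & Bagnell, 2012; Janner et al., 2019). Discarding the model is no remedy. Without further structure, competing with a policy class can require a number of episodes that is proportional to its size (Jia et al., 2023).

Fröhlich et al. (2022) propose *on-policy corrections* (OPC), in which a model only predicts how an observed trajectory would change under different actions. They show that the corrected model evaluates the current policy without error if that policy is deterministic, and otherwise give a bound that is exponential in the horizon. The error for other policies is assumed to be small, and the method is presented as a local one. This leaves open the question that motivates the approach: *how good a policy can be obtained from a wrong model and a modest amount of real data?*

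**Contributions.** We determine the answer for systems that are linear up to a $\delta$-Lipschitz remainder. The remainder may be large, time-varying and different in every episode. We seek a policy whose true cost is at most $C\cdot J(\pi^\star)+\varepsilon$, where $\pi^\star\in\Pi$ has closed-loop gain $\gamma$. With $\rho=\gamma\delta=\sin\theta$, the best factor $C$ that is achievable with polynomially many episodes is as follows.

| Available model | Optimal factor | Finite if and only if |
|---|---|---|
| The linear part | $1/(1-\rho^2)$ | $\rho<1$ |
| The linear part up to an error $\tilde\delta\le\delta$, where $\gamma\tilde\delta=\sin\tilde\theta$ | $1/\cos^2(\theta+\tilde\theta)$ | $\theta+\tilde\theta<\pi/2$ |
| None | $1/(1-2\rho^2)^2$ | $\rho<1/\sqrt2$ |

The upper bounds are global and are attained by an algorithm based on OPC. They need no coverage, smoothness or convexity assumption, and $\Pi$ may contain destabilizing policies. The lower bounds apply to all algorithms and already hold for time-invariant systems with one state and one rectified linear unit. In particular, for $1/\sqrt2\le\rho<1$ a wrong model provides something that no polynomial amount of data can replace.

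**Related Work.** Correcting a model along a measured trajectory originates in iterative learning control (ILC). For deterministic systems, Abbeel et al. (2006) prove approximate local optimality, and Baumgärtner & Diehl (2020) give a local analysis of the suboptimality. Vemula et al. (2022) bound the gap to the optimum when the environment is linear and name nonlinear systems as future work.

Several papers study linear dynamics with a nonlinear remainder. Qu et al. (2020) find a near-optimal linear policy if the remainder and its Jacobian have sufficiently small Lipschitz constants, and they ask for tighter thresholds. Li et al. (2022) obtain a bounded competitive ratio from a given near-optimal policy. Chen et al. (2021) efficiently stabilize unknown fully actuated systems in dimension $d$ under errors of order $1/\sqrt d$. They need neither resets nor a Lipschitz condition, so their setting is incomparable to ours. To our knowledge, the optimal approximation factor has not been determined for either a known or a learned linear part.

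Online control competes with policies that are evaluated on the disturbances that the learner encountered (Hazan et al., 2020; Agarwal et al., 2021). If the disturbances contain model errors, this is not the true cost of those policies, and the discrepancy is the subject of our paper. Two of our tools appear in this literature. Hazan et al. (2020) identify a system by correlating states with random inputs, and Xu (2026) competes with general policy classes by following an average of their simulated trajectories.

Our analysis also draws on ideas from other fields. The condition $\gamma\delta<1$ is the small-gain condition of Zames (1966), and arcsines of errors add in the stability theorem of Qiu & Davison (1992). The secant of an angle also governs Petrov–Galerkin approximation (Xu & Zikatanov, 2003). We pass from low regret to an approximation factor in the manner of Roughgarden (2015). Finally, replaying residuals that depend on the deployed policy is an instance of performative prediction (Perdomo et al., 2020).

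## 2 Problem Statement and Background

We consider episodes of length $T$ with states $s_t\in\mathbb R^{n_s}$, actions $a_t\in\mathbb R^{n_a}$ and dynamics

$$s_{t+1}=As_t+Ba_t+g_t(s_t,a_t,\omega),\qquad s_0=s_0(\omega). \tag{1}$$

The unobserved variable $\omega$ collects all randomness of an episode. The remainder $g_t(\cdot,\cdot,\omega)$ is unknown and $\delta$-Lipschitz for every $t$ and $\omega$. Thus the noise may be biased, correlated over time and dependent on the state.

A trajectory is $\tau=(s_0,a_0,\dots,a_{T-1},s_T)$, and $\tau_{:t}$ is its prefix that ends with $s_t$. Its cost is the squared Euclidean norm $\|\tau\|^2$. Positive definite weights and reference trajectories reduce to this form by a change of coordinates. A policy selects $a_t=\pi_t(s_0,\dots,s_t)$ and produces the true trajectory $\tau^\pi(\omega)$, with expected cost $J(\pi)=\mathbb E\|\tau^\pi\|^2$. We are given a finite class $\Pi$ of policies. For example, networks that are described by $b$ bits have $\ln|\Pi|\le b$. The learner may use randomized policies and policies outside $\Pi$.

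Let $x$ be the difference of two trajectories with the same initial state, and denote its components by $x^s_t$ and $x^a_t$. We define

$$(Rx)_t=x^s_{t+1}-Ax^s_t-Bx^a_t,\qquad R_tx=\big((Rx)_0,\dots,(Rx)_{t-1}\big).$$

Note that $R_tx$ depends only on $x_{:t}$. By (1), the difference $\Delta$ of two true trajectories with the same $\omega$ satisfies

$$\|R_t\Delta\|\le\delta\|\Delta_{:t}\|\qquad\text{for all }t\le T. \tag{2}$$

A policy has *gain* $\gamma$ if

$$\|\tau-\tau'\|\le\gamma\|R(\tau-\tau')\| \tag{3}$$

for any two trajectories with the same initial state, arbitrary later states, and actions chosen by the policy. This is the incremental $\ell_2$-gain from disturbances to trajectories when the policy controls the linear part. For a stabilizing linear policy, it is at most the closed-loop $H_\infty$-norm, whatever the horizon. Changing only $s_T$ shows that $\gamma\ge1$.

**Assumption 1.** The comparator $\pi^\star\in\Pi$ has gain $\gamma$, and $\|\tau^{\pi^\star}(\omega)\|\le1$ for all $\omega$.

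**Assumption 2.** We know a backup controller $a_t=Fs_t$ whose gain $\gamma_0$ satisfies $\gamma_0\delta<1$.

Nothing is assumed about the other policies in $\Pi$. Any bound on the comparator's cost can be normalized to one, since rescaling states and actions changes neither the gains nor $\delta$. We let $L$ be a known upper bound on

$$1+\|A\|+\|B\|,\qquad 1+\|F\|,\qquad\gamma,\qquad\gamma_0,\qquad 1/(1-\gamma_0\delta).$$

We refer to $u_t=a_t-Fs_t$ as the *inputs* and write $u=U\tau$, so that $\|U\|\le L$ and $\|R\|\le L$.

**Model Choices.** Hats denote observed quantities and tildes denote simulated ones. Given an observed trajectory $\hat\tau$ and a model $\tilde f$, OPC simulates a policy from $\tilde s_0=\hat s_0$ by

$$\tilde s_{t+1}=\hat s_{t+1}+\tilde f(\tilde s_t,\tilde a_t)-\tilde f(\hat s_t,\hat a_t). \tag{4}$$

We use linear models in the lifted form of ILC. A *model* is a matrix $H$ that maps a change $w$ of the inputs to a change $x^s=Hw$ of the states. It is strictly causal, that is, $x^s_t$ depends only on $w_0,\dots,w_{t-1}$. Together with $x^a_t=w_t+Fx^s_t$, this defines a trajectory difference $x=\Phi w$. The corrected rollout is

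$$\tilde\tau=\hat\tau+\Phi(\tilde u-\hat u), \tag{5}$$

where the simulated policy determines $\tilde u_t$ from the simulated states. The model has *error* $\tilde\delta$ if

$$\|R_t\Phi w\|\le\tilde\delta\|(\Phi w)_{:t}\|\qquad\text{for all }w\text{ and }t\le T. \tag{6}$$

For $\tilde f(s,a)=\tilde As+\tilde Ba$, the rollouts (4) and (5) coincide, and (6) holds with $\tilde\delta=\|[\tilde A-A,\ \tilde B-B]\|$. Even a model with $\tilde\delta=0$ is wrong about the environment, since it ignores $g$.

## 3 Global Guarantees for On-Policy Corrections

In this section, we relate corrected rollouts to the true cost of a distant policy, turn this relation into an algorithm, and show that its guarantee is optimal. Throughout, $\theta,\tilde\theta\in[0,\pi/2]$ are known angles with

$$\gamma\delta\le\sin\theta,\qquad\gamma\tilde\delta\le\sin\tilde\theta .$$

### 3.1 Policy Improvement

Consider an observed trajectory $\hat\tau$. Let $\tau^\star$ be the unobserved true trajectory of $\pi^\star$ under the same $\omega$, and let $\tilde\tau$ be its corrected rollout. The true effect of switching to $\pi^\star$ is $\Delta=\tau^\star-\hat\tau$, and the predicted effect is $v=\tilde\tau-\hat\tau$. Both $\tilde\tau$ and $\tau^\star$ follow $\pi^\star$, so that (3), (2) and (6) give

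$$\|v-\Delta\|\le\gamma\|Rv-R\Delta\|\le\sin\theta\,\|\Delta\|+\sin\tilde\theta\,\|v\|. \tag{7}$$

This error need not be small. Nevertheless, it leaves enough information to improve the policy.

**Lemma 1.** *Let $\theta+\tilde\theta<\pi/2$, and set*

$$\alpha=\cos^2(\theta+\tilde\theta),\qquad\lambda=\frac{\cos(\theta+\tilde\theta)\cos\tilde\theta}{\cos\theta}\in(0,1].$$

*If vectors $\hat\tau$, $\tau^\star$, $v$ and $\Delta=\tau^\star-\hat\tau$ satisfy $\|v-\Delta\|\le\sin\theta\|\Delta\|+\sin\tilde\theta\|v\|$, then*

$$\|\Delta-\lambda v\|^2\le(1-\alpha)\|\Delta\|^2 \tag{8}$$

*and*

$$\underbrace{\alpha\|\hat\tau\|^2-\|\tau^\star\|^2}_{\text{True excess cost}}\ \le\ \underbrace{-2\lambda\langle\hat\tau,v\rangle}_{\text{Predicted first-order improvement}}. \tag{9}$$

A replay buffer predicts that nothing changes and thus has squared error $\|\Delta\|^2$. By (8), the rescaled prediction removes a fraction $\alpha$ of this error. By (9), the corrected model reports a descent direction towards $\pi^\star$ whenever our cost exceeds $1/\alpha$ times that of $\pi^\star$. This holds however far apart the two trajectories are.

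### 3.2 Combining Corrected Rollouts

The right-hand side of (9) can be computed for every policy from a single episode. Moreover, (5) is causal, so that all policies can be simulated while the episode is running. Algorithm 1 applies a weighted average of their simulated inputs. Since the model is linear, the predicted improvements then average to zero. The weight of $\pi^\star$ grows whenever the excess cost is positive, and it cannot exceed one.

Two safeguards handle destabilizing policies. The simulated inputs have a budget $M$, and the backup controller takes over once the norm of the true trajectory exceeds a level $b$. The values of $b$, $M$ and the step size $\eta$ are given in (12).

> **Algorithm 1: Averaged on-policy corrections**
>
> Let $p$ be uniform on $\Pi$. In each episode:
>
> 1. For $t=0,\dots,T-1$:
>    - If $\|\hat\tau_{:t}\|>b$, *stop*: set $S=t$, apply zero inputs until the episode ends, and go to Step 2.
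>    - For each $\pi\in\Pi$, compute $\tilde s^\pi_t$ from (5) and set $\tilde u^\pi_t=\pi_t(\tilde s^\pi_0,\dots,\tilde s^\pi_t)-F\tilde s^\pi_t$. If $\|(\tilde u^\pi_0,\dots,\tilde u^\pi_t)\|>M$, replace $\tilde u^\pi_t$ by zero.
>    - Apply the input $\hat u_t=\sum_\pi p(\pi)\tilde u^\pi_t$ to the environment.
> 2. Let $v^\pi=\tilde\tau^\pi-\hat\tau$. Set $r(\pi)=-\langle\hat\tau,v^\pi\rangle$ if the episode was not stopped, and $r(\pi)=-\|\hat\tau\|^2\langle\hat\tau_{:S},v^\pi_{:S}\rangle$ otherwise.
> 3. Update $p(\pi)\leftarrow p(\pi)\,(1+\eta\,r(\pi))$.

Step 3 is the Prod update of Cesa-Bianchi et al. (2007). It needs no normalization here, because $\sum_\pi p(\pi)r(\pi)=0$.

### 3.3 Theoretical Analysis

Our main result determines the price of model bias.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\omega$ be i.i.d. across episodes, and let $\varepsilon,\beta\in(0,1)$.*

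*(a) **Given model.** Suppose that a model with $\tilde\delta\le\delta$ is given and that $\theta+\tilde\theta<\pi/2$. Then $\mathrm{poly}(L,1/\cos(\theta+\tilde\theta))\cdot\ln(2|\Pi|/\beta)/\varepsilon^2$ episodes suffice to find a policy $\hat\pi$ that satisfies, with probability at least $1-\beta$,*

$$J(\hat\pi)\le\frac{J(\pi^\star)}{\cos^2(\theta+\tilde\theta)}+\varepsilon .$$

*(b) **Learned model.** Suppose that no model is given and that $\theta<\pi/4$. Then $\mathrm{poly}(L,1/\cos2\theta)\cdot\big(\ln|\Pi|+T^2n_a^2/\beta\big)/\varepsilon^2$ episodes suffice to find a policy $\hat\pi$ that satisfies, with probability at least $1-\beta$,*

$$J(\hat\pi)\le\frac{J(\pi^\star)}{\cos^22\theta}+\varepsilon .$$

*(c) **Optimality.** Let $0\le\tilde\theta\le\theta$ and $1\le C<1/\cos^2(\theta+\tilde\theta)$, where any $C\ge1$ is allowed if $\theta+\tilde\theta\ge\pi/2$. There are constants $c>0$, $T$ and $L$ that depend only on $\theta,\tilde\theta,C$ and have the following property. For every large $N$, there are $N$ deterministic, time-invariant environments with $n_s=1$ and $n_a=O(\log N)$. They share a class $\Pi$ of $N$ affine policies, a model, and the backup controller $F=0$. Each satisfies Assumptions 1 and 2 with $\tilde\delta\le\delta$, $\gamma\delta\le\sin\theta$ and $\gamma\tilde\delta\le\sin\tilde\theta$. For every algorithm that uses at most $cN$ episodes, there is one of these environments in which its output satisfies, with probability at least $9/10$,*

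$$J(\hat\pi)\ge C\cdot J(\pi^\star)+c .$$

The choice $\tilde\theta=0$ gives the factor $1/(1-\rho^2)$. The choice $\tilde\theta=\theta$ in (c) shows that (b) is optimal, since withholding the model can only make the problem harder. The algorithm in (c) may be randomized, may know all $N$ environments, and may return any policy.

Parts (a) and (b) follow from two results that do not require the episodes to be i.i.d. The first bounds the cost that is incurred during learning.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let the model satisfy $\theta+\tilde\theta<\pi/2$, and let $\varepsilon\in(0,1]$. For every $K$ and every sequence $\omega_1,\dots,\omega_K$, Algorithm 1 achieves*

$$\sum_{k=1}^K\|\hat\tau_k\|^2\le\frac{1+\varepsilon}{\alpha}\sum_{k=1}^K\|\tau^{\pi^\star}(\omega_k)\|^2+\frac{16G^2\ln|\Pi|}{\varepsilon\alpha^2},$$

*where $\alpha=\cos^2(\theta+\tilde\theta)$ and $G$ is at most polynomial in $L$, $\|\Phi\|$ and $1/\alpha$.*

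If $\pi^\star$ has zero cost, the total cost thus stays bounded, even if the model is barely better than the replay buffer.

The second result concerns model learning. A pointwise bound on the error of the Jacobian does not obviously survive averaging, because Jacobians at different time steps are multiplied and correlated. The key observation is that, under Assumption 2, the set of lifted models with error $\delta$ is convex.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\xi,\beta\in(0,1)$. Run $K_0\ge224L^{14}T^2n_a^2/(\beta\xi^2)$ episodes with fresh inputs $u^{(k)}\sim\mathcal N(0,I)$, where $\omega_k$ may depend on the earlier episodes. Let $s^{(k)}$ be the stacked states. Obtain $\hat H$ from $K_0^{-1}\sum_ks^{(k)}u^{(k)\top}$ by setting the blocks that violate strict causality to zero. With probability at least $1-\beta$, this model has error $\delta+\xi$ and satisfies $\|\hat\Phi\|\le2L^3+1$.*

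Learning therefore brings $\tilde\theta$ down to $\theta$, without losing a factor in the dimension or the horizon. By Theorem 1(c), no method with polynomially many episodes does better in the worst case. All proofs are given in the supplementary material.

### 3.4 Discussion

**Hidden states.** The upper bounds use the Lipschitz property only through (2). They therefore also hold if $g_t$ depends on the entire history, for example through unobserved actuator dynamics, provided that (2) is satisfied.

**Nonlinear models.** For a nonlinear model, averaging inputs no longer averages trajectories. Sampling a policy instead still gives a global guarantee, with a factor that we do not claim to be optimal.

**Proposition 1.** *Replace $As+Ba$ in (1) by any known map $\tilde f(s,a)$. In (3), replace $R(\tau-\tau')$ by the difference of the residual sequences $(s_{t+1}-\tilde f(s_t,a_t))_t$. Suppose that every policy in $\Pi$ satisfies Assumption 1, that $\omega$ is i.i.d., and that $\kappa=1-(1+\sqrt2)\rho>0$ for $\rho=\gamma\delta$. Sample the policy $\pi_k$ of episode $k$ by exponential weights on the costs of the corrected rollouts (4). Then*

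$$\mathbb E\Big[\frac1K\sum_{k=1}^KJ(\pi_k)\Big]\le\Big(\frac{1+\rho}{\kappa}\Big)^2\min_{\pi\in\Pi}J(\pi)+\frac7\kappa\sqrt{\frac{\ln|\Pi|}{K}} .$$

**Limitations.** Our results concern the number of episodes. Algorithm 1 enumerates $\Pi$, and we have not optimized the polynomial constants. The exact factors are specific to quadratic costs and a linear nominal part. They are worst-case statements, so that further structure, such as the small curvature assumed by Qu et al. (2020), can allow better ones.

## 4 Illustrative Example

Fröhlich et al. (2022) assess a corrected model by whether its policy gradient has the sign of the true gradient. The following example shows that a wrong sign can be what makes a global guarantee possible.

We consider a single step with a scalar action. To keep the numbers simple, the cost is $\|s_1\|^2$ alone, where

$$s_1(a)=\begin{cases}(a,\ 1)&\text{if }a\le1,\\(2-a,\ 2-a)&\text{if }a\ge1.\end{cases}$$

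The true cost has a strict local minimum of value one at $a=0$ and a global minimum of value zero at $a=2$. We use a linear model with slope $\tilde B=(1/5,-2/5)$. Every difference quotient $z$ of $s_1$ is a convex combination of $(1,0)$ and $(-1,-1)$. Hence $\langle z,\tilde B\rangle=\|\tilde B\|^2=1/5$ and $\|z\|^2\le2$, so that

$$\|z-\tilde B\|^2=\|z\|^2-\tfrac15\le0.9\,\|z\|^2 .$$

Thus Lemma 1 applies with $\tilde\theta=0$ and $\alpha=0.1$. The gradient of the corrected model is

$$2\langle\tilde B,s_1(a)\rangle=\tfrac25(a-2)\qquad\text{for all }a .$$

Following it with unit step size leads to the global optimum from every starting point, although its sign is wrong on all of $(0,1)$. In contrast, the exact policy gradient vanishes at $a=0$.

A method that only takes steps with guaranteed improvement also remains at $a=0$. Indeed, the environment with $s_1(a)=(a,1)$ for all $a$ yields the same data there, obeys the same error bound, and has $a=0$ as its unique optimum. A similar benefit of a biased gradient is known for generalized linear models (Kakade et al., 2011).

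## 5 Conclusion

We have determined how much performance must be lost when a linear model is used to control a system with an unknown Lipschitz remainder. The remainder and the error of the model each contribute an angle, and the optimal factor is the squared secant of their sum. Learning the model reduces the second angle to the first and, in the worst case, no further. On-policy corrections attain this factor for any finite class of feedback policies. The exact price for nonlinear models in stochastic environments remains open, as does a computationally efficient algorithm for rich policy classes.

## References

P. Abbeel, M. Quigley, and A. Y. Ng. Using inaccurate models in reinforcement learning. *ICML*, 2006.

N. Agarwal, E. Hazan, A. Majumdar, and K. Singh. A regret minimization approach to iterative learning control. *ICML*, 2021.

K. Baumgärtner and M. Diehl. Zero-order optimization-based iterative learning control. *IEEE CDC*, 2020.

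N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

X. Chen, U. Ghai, E. Hazan, and A. Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.

L. P. Fröhlich, M. Lefarov, M. N. Zeilinger, and F. Berkenkamp. On-policy model errors in reinforcement learning. *ICLR*, 2022.

E. Hazan, S. Kakade, and K. Singh. The nonstochastic control problem. *ALT*, 2020.

M. Janner, J. Fu, M. Zhang, and S. Levine. When to trust your model: Model-based policy optimization. *NeurIPS*, 2019.

Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

S. Kakade, A. T. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

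T. Li, R. Yang, G. Qu, Y. Lin, S. Low, and A. Wierman. Equipping black-box policies with model-based advice for stable nonlinear control. arXiv:2206.01341, 2022.

J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

L. Qiu and E. J. Davison. Feedback stability under simultaneous gap metric uncertainties in plant and controller. *Systems & Control Letters*, 18, 1992.

G. Qu, C. Yu, S. Low, and A. Wierman. Combining model-based and model-free methods for nonlinear control: A provably convergent policy gradient approach. arXiv:2006.07476, 2020.

S. Ross and J. A. Bagnell. Agnostic system identification for model-based reinforcement learning. *ICML*, 2012.

T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62, 2015.

C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.

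A. Vemula, W. Sun, M. Likhachev, and J. A. Bagnell. On the effectiveness of iterative learning control. *L4DC*, 2022.

J. Xu and L. Zikatanov. Some observations on Babuška and Brezzi theories. *Numerische Mathematik*, 94, 2003.

Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 11, 1966.

# Supplementary Material

Appendix A proves the upper bounds, Appendix B the lower bound, and Appendix C the result for nonlinear models.

## A Theoretical Analysis of Averaged On-Policy Corrections

**Notation.** For an input sequence $w$, we write $\bar w$ for the trajectory difference with actions $w$ and zero states. We let $\mathcal Y$ be the subspace of trajectory differences $y$ with $y^a_t=Fy^s_t$ for all $t$. These are exactly the differences of two trajectories of the backup controller. Note that $\delta<1/\gamma_0\le1$.

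### A.1 Proof of Lemma 1

Let $\mu=\cos\theta/\cos\tilde\theta$, so that $\lambda=\cos(\theta+\tilde\theta)/\mu$. We square the hypothesis and use $2\|\Delta\|\|v\|\le\mu\|\Delta\|^2+\|v\|^2/\mu$ to obtain

$$\begin{aligned}2\langle\Delta,v\rangle&\ge(\cos^2\theta-\mu\sin\theta\sin\tilde\theta)\|\Delta\|^2+(\cos^2\tilde\theta-\mu^{-1}\sin\theta\sin\tilde\theta)\|v\|^2\\&=\cos(\theta+\tilde\theta)\big(\mu\|\Delta\|^2+\mu^{-1}\|v\|^2\big).\end{aligned}$$

Multiplying by $\lambda$ gives $2\lambda\langle\Delta,v\rangle\ge\alpha\|\Delta\|^2+\lambda^2\|v\|^2$, which is (8).

Since $\tau^\star=\hat\tau+\Delta$, we have $-2\langle\hat\tau,\Delta\rangle=\|\hat\tau\|^2+\|\Delta\|^2-\|\tau^\star\|^2$. Moreover, (8) implies

$$2\langle\hat\tau,\Delta-\lambda v\rangle\ge-2\sqrt{1-\alpha}\,\|\hat\tau\|\|\Delta\|\ge-(1-\alpha)\|\hat\tau\|^2-\|\Delta\|^2 .$$

The sum of these two relations is (9). ∎

### A.2 Supporting Lemmas

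**Lemma 2.** *Let a policy have gain $\gamma$. Suppose that two prefixes $\tau_{:t}$ and $\tau'_{:t}$ have the same initial state and follow this policy, and let $a_t$ and $a'_t$ be the actions that it selects next. Then*

$$\|(\tau-\tau')_{:t}\|^2+\|a_t-a'_t\|^2\le\gamma^2\|R_t(\tau-\tau')\|^2, \tag{10}$$

*where the action term is omitted for $t=T$.*

*Proof.* Continue both prefixes under the policy with $s_{j+1}=As_j+Ba_j$ for $j\ge t$. Then $(R(\tau-\tau'))_j=0$ for $j\ge t$, and (3) gives the claim. ∎

**Lemma 3.** *If a trajectory difference satisfies $\|Rx\|\le\delta\|x\|$, then $\|x\|\le2L^3\|Ux\|$. Consequently, a model with error $\delta$ has $\|\Phi\|\le2L^3$. Moreover, for each $\omega$, the true trajectory $\tau(u)$ is a $2L^3$-Lipschitz function of the inputs, and*

$$\|\tau(u)\|\le1+2L^3(\|u\|+L). \tag{11}$$

*Proof.* Let $w=Ux$. Then $x-\bar w\in\mathcal Y$, so that

$$\|x\|\le\|w\|+\gamma_0\|Rx-R\bar w\|\le(1+\gamma_0L)\|w\|+\gamma_0\delta\|x\| .$$

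The first claim follows from $(1+\gamma_0L)/(1-\gamma_0\delta)\le2L^3$. It applies to $\Phi w$ by (6) and to differences of true trajectories by (2). For (11), we compare with $\tau^{\pi^\star}(\omega)$, which has norm at most one and inputs of norm at most $L$. ∎

### A.3 Proof of Theorem 2

We use the parameters

$$b=\sqrt{\frac2\alpha},\quad M=\frac{6L(b+1)}{\alpha},\quad D=1+2L^3(M+L),\quad G=2M\|\Phi\|D^2,\quad\eta=\frac{\varepsilon\alpha}{4G^2}. \tag{12}$$

Since $(\Phi w)^a_0=w_0$, we have $\|\Phi\|\ge1$ and thus $G\ge D\ge1$. We first consider a single episode in which $p$ is a probability distribution, and we set $S=T$ if the episode is not stopped.

**Step 1: The update is valid.** The inputs $\tilde u^\pi_0,\dots,\tilde u^\pi_{S-1}$ of each policy have joint norm at most $M$. The applied inputs are their average followed by zeros, so that $\|\hat u\|\le M$. By (11), $\|\hat\tau\|\le D$. By (5) and causality, $\|v^\pi_{:S}\|\le2M\|\Phi\|$ and $\sum_\pi p(\pi)v^\pi_{:S}=0$. Hence

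$$\sum_\pi p(\pi)r(\pi)=0,\qquad|r(\pi)|\le G\|\hat\tau\|,\qquad|\eta\,r(\pi)|\le\tfrac14 . \tag{13}$$

In particular, $p$ remains a probability distribution.

**Step 2: The inputs of $\pi^\star$ are never replaced.** Write $\tau^\star=\tau^{\pi^\star}(\omega)$, $\Delta=\tau^\star-\hat\tau$ and $v=v^{\pi^\star}$. Let $t\le S$, and suppose that no input of $\pi^\star$ was replaced before time $t$. Then its simulated prefix follows $\pi^\star$, and (10), (2) and (6) give

$$\|(v-\Delta)_{:t}\|\le\gamma\|R_t(v-\Delta)\|\le\sin\theta\,\|\Delta_{:t}\|+\sin\tilde\theta\,\|v_{:t}\|. \tag{14}$$

If $t<S$, then $\|\hat\tau_{:t}\|\le b$ and hence $\|\Delta_{:t}\|\le b+1$. Since $1-\sin\tilde\theta\ge\frac12\cos^2\tilde\theta\ge\alpha/2$, inequality (14) implies

$$\|v_{:t}\|\le\frac{2\|\Delta_{:t}\|}{1-\sin\tilde\theta}\le\frac{4(b+1)}{\alpha}.$$

The right-hand side of (14) is therefore at most $5(b+1)/\alpha$. By (10) and $\|\tau^\star\|\le1$, the simulated prefix together with the next simulated action has norm at most $6(b+1)/\alpha$. The corresponding inputs have norm at most $L$ times this value, which is $M$. Thus the input at time $t$ is not replaced either. By induction, (14) holds for $t=S$.

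**Step 3: The score of $\pi^\star$ bounds the excess cost.** We claim that

$$\alpha\|\hat\tau\|^2-\|\tau^\star\|^2\le2\lambda\,r(\pi^\star). \tag{15}$$

If the episode is not stopped, this is Lemma 1. Otherwise, we apply Lemma 1 to the prefixes up to $S$ and obtain

$$-2\lambda\langle\hat\tau_{:S},v_{:S}\rangle\ge\alpha b^2-1=1 .$$

Hence $2\lambda r(\pi^\star)\ge\|\hat\tau\|^2$, which implies (15).

**Step 4: Summation over episodes.** The weight of $\pi^\star$ starts at $1/|\Pi|$ and never exceeds one. With $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ and (13), we obtain

$$\ln|\Pi|\ge\sum_k\ln\big(1+\eta r_k(\pi^\star)\big)\ge\eta\sum_kr_k(\pi^\star)-\eta^2G^2\sum_k\|\hat\tau_k\|^2 .$$

We combine this with (15) and $0<\lambda\le1$ to find

$$(\alpha-2\eta G^2)\sum_k\|\hat\tau_k\|^2\le\sum_k\|\tau^\star_k\|^2+\frac{2\ln|\Pi|}{\eta}.$$

Finally, $\alpha-2\eta G^2=\alpha(1-\varepsilon/2)$ and $1/(1-\varepsilon/2)\le1+\varepsilon\le2$, which yields the stated bound. ∎

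### A.4 Proof of Theorem 3

Let $\mathcal H$ be the set of strictly causal matrices $H$ whose model has error $\delta$.

**Step 1: $\mathcal H$ is closed and convex.** Fix $w$ and $t$. We have $\Phi w=\bar w+y$, where $y\in\mathcal Y$ has states $Hw$ and is thus linear in $H$. Condition (6) with error $\delta$ reads

$$\|R_t(\bar w+y)\|^2-\delta^2\|(\bar w+y)_{:t}\|^2\le0 .$$

By Lemma 2 for the backup controller, the part of the left-hand side that is quadratic in $y$ satisfies

$$\|R_ty\|^2-\delta^2\|y_{:t}\|^2\ge(\gamma_0^{-2}-\delta^2)\|y_{:t}\|^2\ge0\qquad\text{for all }y\in\mathcal Y .$$

Each constraint is therefore convex in $H$, and $\mathcal H$ is an intersection of closed convex sets.

**Step 2: The mean of the estimate lies in $\mathcal H$.** For fixed $\omega$, let $s_\omega(u)$ denote the stacked true states under the inputs $u$. This map is strictly causal and, by Lemma 3, Lipschitz. By Rademacher's theorem, it has a Jacobian $\nabla s_\omega(u)$ almost everywhere. We apply (2) to the inputs $u+hw$ and $u$, divide by $h$, and let $h\downarrow0$. This shows that $\nabla s_\omega(u)\in\mathcal H$ wherever it exists. Gaussian integration by parts, which is valid for Lipschitz maps (Stein, 1981), and Step 1 give

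$$\mathbb E_u\big[s_\omega(u)u^\top\big]=\mathbb E_u\big[\nabla s_\omega(u)\big]\in\mathcal H .$$

The average $\bar H$ of these matrices over $\omega_1,\dots,\omega_{K_0}$ lies in $\mathcal H$ as well.

**Step 3: Concentration.** Let $m=Tn_a$. By (11), $\|s_\omega(u)\|\le2L^3(\|u\|+2L)$. With $\mathbb E\|u\|^4\le3m^2$, this gives

$$\mathbb E\|s_\omega(u)u^\top\|_F^2\le4L^6(6m^2+8L^2m)\le56L^8m^2 .$$

The centered summands are martingale differences and hence uncorrelated. Setting blocks to zero is an orthogonal projection that fixes $\bar H$. Thus $\mathbb E\|\hat H-\bar H\|_F^2\le56L^8m^2/K_0$. Let $\nu=\xi/(2L^3)$. By Markov's inequality, $\|\hat H-\bar H\|\le\nu$ with probability at least $1-\beta$.

**Step 4: Perturbation.** On this event, let $\hat x=\hat\Phi w$ and $\bar x=\bar\Phi w$, where $\bar\Phi$ is the model of $\bar H$. By causality and $w=U\hat x$,

$$\|(\hat x-\bar x)_{:t}\|\le L\nu\|(w_0,\dots,w_{t-1})\|\le L^2\nu\|\hat x_{:t}\| .$$

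Since $\bar H\in\mathcal H$ and $\delta\le L$, we conclude that

$$\|R_t\hat x\|\le\delta\|\bar x_{:t}\|+L\|(\hat x-\bar x)_{:t}\|\le(\delta+2L^3\nu)\|\hat x_{:t}\|=(\delta+\xi)\|\hat x_{:t}\| .$$

Finally, $\|\hat\Phi\|\le\|\bar\Phi\|+L\nu\le2L^3+1$ by Lemma 3. ∎

### A.5 Proof of Theorem 1(a) and (b)

For (a), we run Algorithm 1 for $K$ episodes with accuracy $\varepsilon'=\varepsilon\alpha/4$. Lemma 3 gives $\|\Phi\|\le2L^3$, so that $D$ and $G$ are at most polynomial in $L$ and $1/\alpha$. For fixed weights, Step 1 of the algorithm is a policy. Let $\pi_k$ be this policy in episode $k$, and let $\hat\pi$ draw one of $\pi_1,\dots,\pi_K$ uniformly at the start of an episode.

The incurred costs lie in $[0,D^2]$, and those of $\pi^\star$ lie in $[0,1]$. Let $z=\sqrt{\ln(2/\beta)/(2K)}$. By the Azuma–Hoeffding inequality, with probability at least $1-\beta$,

$$J(\hat\pi)\le\frac1K\sum_k\|\hat\tau_k\|^2+D^2z\qquad\text{and}\qquad\frac1K\sum_k\|\tau^{\pi^\star}(\omega_k)\|^2\le J(\pi^\star)+z .$$

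Theorem 2 and $J(\pi^\star)\le1$ then yield

$$J(\hat\pi)\le\frac{J(\pi^\star)}{\alpha}+\frac\varepsilon4+\Big(D^2+\frac2\alpha\Big)z+\frac{64G^2\ln|\Pi|}{\varepsilon\alpha^3K}.$$

The stated number of episodes makes the sum of the last two terms at most $\varepsilon/4$.

For (b), we apply Theorem 3 with failure probability $\beta/2$ and $\xi=\varepsilon\cos^3(2\theta)/(100L)$. For the learned model we may take $\tilde\theta=\arcsin(\sin\theta+L\xi)$. Since $\arcsin$ is $2$-Lipschitz on $[0,0.8]$, we have $\tilde\theta\le\theta+2L\xi$. Hence

$$\cos(\theta+\tilde\theta)\ge\cos2\theta\,\Big(1-\frac{\varepsilon\cos^22\theta}{50}\Big),\qquad\text{and so}\qquad\frac1\alpha\le\frac1{\cos^22\theta}+\frac\varepsilon{10}.$$

The argument for (a) used $\tilde\delta\le\delta$ only to bound $\|\Phi\|$, and Theorem 3 provides such a bound. We repeat that argument with failure probability $\beta/2$ to obtain the claim. ∎

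## B Proof of Theorem 1(c)

We hide a direction of improvement in a narrow cone of actions. Outside this cone, the remainder cancels the effect that the actions have through the linear part.

By scaling $(\theta,\tilde\theta)$ with a suitable factor below one, we obtain angles $0\le\tilde\varphi\le\varphi<\theta$ with $\tilde\varphi\le\tilde\theta$ such that

$$\psi=\varphi+\tilde\varphi<\pi/2\qquad\text{and}\qquad C\cos^2\psi<1 .$$

The horizon $T$ and a small constant $\zeta>0$ are fixed in Appendix B.3, independently of $N$.

### B.1 Hidden Directions

Let $n_a=\lceil16\zeta^{-4}\ln N\rceil$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm n_a^{-1/2}\}^{n_a}$ have an inner product above $\zeta^2/2$ with probability at most $e^{-n_a\zeta^4/8}\le N^{-2}$. By a union bound, there are unit vectors $e_1,\dots,e_N$ with $\langle e_i,e_j\rangle\le\zeta^2/2$ for all $i\ne j$. We define the cones

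$$V_i=\{a:\langle a,e_i\rangle>\zeta\|a\|\}.$$

Suppose that an action lies in $q\ge1$ of them. Summing the defining inequalities gives $q\zeta<\|\sum e_i\|\le\sqrt{q+q^2\zeta^2/2}$, where the sum ranges over these cones. Hence every action lies in fewer than $2/\zeta^2$ cones.

### B.2 The Environments

We write $\sigma=s+1$ and start from $\sigma_0=0$. With $x=\langle a,e_i\rangle$ and $[z]_+=\max(z,0)$, environment $i$ has the dynamics

$$\sigma_{t+1}=\sigma_t\sin^2\tilde\varphi+\cos\tilde\varphi\,\sin\psi\,\big[x_t\cos\varphi+\sigma_t\sin\varphi-\zeta\|a_t\|-\zeta\big]_+ . \tag{16}$$

An auxiliary environment $0$ has the same dynamics without the second term. There, $s_t=-1$ under all actions, so that every episode costs at least $T$.

**Remainder.** The linear part of environment $i$ is $A=\sin^2\tilde\varphi$ and $B=\sin\tilde\varphi\cos\tilde\varphi\,e_i^\top$. We have $\sin\psi\cos\varphi-\sin\tilde\varphi=\cos\psi\sin\varphi$. Up to an additive constant, the remainder is therefore

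$$g=\cos\tilde\varphi\cdot\max\Big\{-x\sin\tilde\varphi,\ \ \sin\varphi\,(x\cos\psi+\sigma\sin\psi)-\zeta\sin\psi\,(\|a\|+1)\Big\}.$$

Since $\tilde\varphi\le\varphi$, it is $\delta$-Lipschitz with $\delta=(\sin\varphi+\zeta)\cos\tilde\varphi$.

**Policies.** Let $x^\star=\sin\psi\cos\psi$ and $\sigma^\star=\sin^2\psi$. The class $\Pi$ consists of the affine policies

$$\pi_i:\quad a=\big(x^\star-(\sigma-\sigma^\star)\tan\tilde\varphi\big)\,e_i,\qquad i=1,\dots,N,$$

and the comparator in environment $i$ is $\pi_i$. A difference $y$ of two of its trajectories has $y^a_t=-y^s_t\tan\tilde\varphi\,e_i$. Hence $Ay^s_t+By^a_t=0$ and $(Ry)_t=y^s_{t+1}$. It follows that $\pi_i$ has gain $\gamma=1/\cos\tilde\varphi$. For small $\zeta$, we obtain $\gamma\delta=\sin\varphi+\zeta\le\sin\theta$.

**Backup controller.** The controller $F=0$ has gain $\gamma_0=1/(1-A)=1/\cos^2\tilde\varphi$. Since $\psi<\pi/2$, we have $\sin\varphi<\cos\tilde\varphi$. Thus $\gamma_0\delta=(\sin\varphi+\zeta)/\cos\tilde\varphi<1$ for small $\zeta$. All quantities that define $L$ are independent of $N$.

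**Model.** The common model is $H=0$. It has error $\tilde\delta=\|B\|\le\delta$, and $\gamma\tilde\delta=\sin\tilde\varphi\le\sin\tilde\theta$. For $\tilde\theta=0$, it is the exact model of the common linear part.

### B.3 Cost of the Comparator

First let $\zeta=0$. Under $\pi_i$, the argument of the bracket in (16) equals

$$\sin\psi\cos\tilde\varphi+(\sigma-\sigma^\star)\,\frac{\sin(\varphi-\tilde\varphi)}{\cos\tilde\varphi}.$$

We use the identity $\sin\psi\sin(\varphi-\tilde\varphi)=\sin^2\varphi-\sin^2\tilde\varphi$. At $\sigma=0$, the argument equals $\sin\psi\cos^2\varphi/\cos\tilde\varphi>0$, and it is nondecreasing in $\sigma$. For $\sigma_t\ge0$, the same identity thus reduces (16) to

$$\sigma_{t+1}-\sigma^\star=(\sigma_t-\sigma^\star)\sin^2\varphi .$$

Hence $\sigma_t=\sigma^\star(1-\sin^{2t}\varphi)$, and the cost per step converges to

$$(x^\star)^2+(1-\sigma^\star)^2=\cos^2\psi<1/C .$$

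We fix $T$ such that $C\cdot J(\pi_i)<T$. For this $T$, the cost $J(\pi_i)$ is continuous in $\zeta$ and depends on neither $i$ nor $N$. We can therefore fix constants $\zeta>0$ and $c_0>0$ such that the conditions of Appendix B.2 hold and

$$C\cdot J(\pi_i)\le(1-2c_0)\,T. \tag{17}$$

### B.4 Indistinguishability

If $\sigma_t=0$ and $a_t\notin V_i$, the bracket in (16) vanishes. Environments $i$ and $0$ thus produce the same observations until an action in $V_i$ is applied.

We run the algorithm for $K$ episodes in environment $0$, followed by one episode of the policy that it returns. The applied actions visit at most $2T(K+1)/\zeta^2$ cones. Hence there is an index $i$ such that $V_i$ is visited with probability at most $2T(K+1)/(\zeta^2N)$.

Let $X$ be the conditional probability of visiting $V_i$, given the first $K$ episodes and the returned policy. By Markov's inequality, with probability at least $9/10$,

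$$X\le\frac{20T(K+1)}{\zeta^2N}\le c_0 .$$

The second inequality holds for all large $N$ if $K\le cN$ with $c=\min\{c_0,\ c_0\zeta^2/(40T)\}$.

On this event, $X<1$, so that $V_i$ was not visited during the first $K$ episodes. With the same internal randomness, the algorithm therefore returns the same policy $\hat\pi$ in environment $i$. There, $\hat\pi$ avoids $V_i$ with probability $1-X$, and in that case it incurs a cost of at least $T$. By (17),

$$J(\hat\pi)\ge(1-c_0)\,T\ge C\cdot J(\pi_i)+c_0T .$$

Finally, we divide all states and actions by $\sqrt T$. This preserves $A$, $B$, $\delta$, $\tilde\delta$ and all gains. It gives $\|\tau^{\pi_i}\|\le1$ by (17), as Assumption 1 requires, and $J(\hat\pi)\ge C\cdot J(\pi_i)+c$. ∎

## C Proof of Proposition 1

The corrected rollout $\tilde\tau^\pi$ follows $\pi$ and, by (4), has the same residuals as $\hat\tau$. The gain and Lipschitz conditions thus give

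$$\|\tilde\tau^\pi-\tau^\pi\|\le\rho\,\|\hat\tau-\tau^\pi\| . \tag{18}$$

In particular, the losses $\ell_k(\pi)=\|\tilde\tau^\pi_k\|^2$ lie in $[0,4]$. For every sequence of such losses, the exponential weights $p_k$ with the standard step size satisfy

$$\frac1K\sum_k\sum_\pi p_k(\pi)\ell_k(\pi)\le\frac1K\sum_k\ell_k(\pi^\star)+\sqrt{\frac{8\ln|\Pi|}{K}}$$

for every $\pi^\star\in\Pi$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

Draw $k$ uniformly, and let $\pi'$ be a second, independent sample from $p_k$. We write $\|\cdot\|_2$ for the root mean square over all randomness, and we set $Z=\|\hat\tau\|_2=\|\tau^{\pi'}\|_2$ and $Y=\sqrt{J(\pi^\star)}$. Then $Z^2$ is the quantity to be bounded.

Given $k$, the past and $\omega_k$, the trajectories $\hat\tau$ and $\tau^{\pi'}$ are i.i.d. Hence $\mathbb E\langle\hat\tau,\tau^{\pi'}\rangle\ge0$ and $\|\hat\tau-\tau^{\pi'}\|_2\le\sqrt2Z$. By (18),

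$$\|\tilde\tau^{\pi'}\|_2\ge(1-\sqrt2\rho)Z=(\kappa+\rho)Z\qquad\text{and}\qquad\|\tilde\tau^{\pi^\star}\|_2\le\rho Z+(1+\rho)Y .$$

We take expectations in the regret bound and apply the Cauchy–Schwarz inequality to obtain

$$(\kappa+\rho)^2Z^2\le(\kappa+\rho)\Big(\rho Z^2+\frac{(1+\rho)^2Y^2}{\kappa}\Big)+\sqrt{\frac{8\ln|\Pi|}{K}} .$$

The claim follows by solving for $Z^2$, since $\kappa+\rho\ge\sqrt2-1$ and $\sqrt8/(\sqrt2-1)<7$. ∎
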